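# MINIMAX ESTIMATION ON A CUBE UNDER AN ARBITRARY QUADRATIC LOSS: THE SHARP CONSTANT π/2

Claude

*Autonomous unpublished manuscript*

We study the estimation of the means of independent normal variables with known variances, when the mean vector lies in a cube and the loss is any nonnegative quadratic form. We show that a linear estimator is minimax within the factor $\pi/2$, whatever the dimension, the size of the cube and the loss, and that no smaller constant has this property. The bound extends to orthosymmetric quadratically convex bodies. The proof constructs a bounded prior whose Bayes risk is at least $2/\pi$ times that of a given normal prior, for all quadratic losses at once.

## 1. Introduction

Let $X=(X_1,\dots,X_p)'$ be normal with mean $\theta$ and covariance $I$. The mean is known to lie in a set $\Omega$, and the main example is the cube $\Sigma_m=[-m,m]^p$. The loss is $(\delta-\theta)'Q(\delta-\theta)$, where $Q$ is a given positive semidefinite matrix. Writing $R(\delta,\theta)$ for the risk, we compare

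$$\rho_N=\inf_{\delta}\sup_{\theta\in\Omega}R(\delta,\theta)\qquad\text{and}\qquad \rho_L=\inf_{\delta\ \mathrm{linear}}\ \sup_{\theta\in\Omega}R(\delta,\theta).$$

Bickel [2] found the second order term of $\rho_N$ for a large sphere and squared error loss. Subanar [15] treated diagonal $Q$ on spheres and cubes, including an infinite dimensional cube, and proposed to handle a general $Q$ by diagonalizing it. This works for the sphere. For the cube it does not, because the rotation which diagonalizes $Q$ also rotates the parameter space. The cube with a general $Q$ does not split into one dimensional problems, and we study it here for all $p$ and $m$.

For $p=1$, Ibragimov & Khasminskii [9] showed that $\rho_L/\rho_N$ is bounded. Donoho, Liu & MacGibbon [6] obtained the bound $1.25$ and extended it, for diagonal $Q$, to rectangles and to orthosymmetric quadratically convex sets. Donoho [5] proved the same bound for $Q$ of rank one. For a general $Q$ on the cube, the best published bound known to us is of order $\log p$. It is due to Juditsky & Nemirovski [10], [11], whose results also cover indirect observations.

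Our main result is

$$\sup_{p,\,m,\,Q}\ \frac{\rho_L}{\rho_N}=\frac{\pi}{2}\qquad(\Omega=\Sigma_m,\ Q\neq0).\tag{1.1}$$

Thus the logarithm is unnecessary, while the bound $1.25$ fails for general losses. More precisely, put

$$\rho_S=\max\{\operatorname{tr}Q\Gamma(I+\Gamma)^{-1}:\ \Gamma\succeq0,\ \Gamma_{ii}\le m^2\text{ for all }i\},$$

where $\succeq$ is the positive semidefinite order. We prove that

$$\frac2\pi\,\rho_S\le\rho_N\le\rho_L\le\rho_S.\tag{1.2}$$

After division by $m^2$, the limit of (1.2) as $m\to0$ is the $\pi/2$ theorem of Rietz [14] and Nesterov [12] for the maximum of a positive semidefinite form on the cube. That theorem is proved by taking the signs of a normal vector. In this limit the data carry no information, whereas for $m>0$ we must bound what the data reveal about the signs.

Our prior uses smoothed signs, a device familiar from semidefinite rounding [7], with a different amount of smoothing in each coordinate. The van Trees inequality [8] degenerates as the smoothing vanishes. We therefore use the derivatives of all orders of the mean of an estimator, as in the bounds of Bhattacharyya [1], and pass part of the cost at each order on to the next.

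In section 2 we construct the prior and prove (1.1) and (1.2), the latter for a class of sets which includes rectangles and spheres. In section 3 we apply the result to infinite dimensional cubes and to the computation of the minimax risk.

## 2. Minimax estimation for a general quadratic loss function

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\xi$ be $N(0,1)$. For $0<z<1$ we write

$$a=\frac{1-z}{z},\qquad y=\sqrt{z(2-z)},\qquad N^2=0.115\sqrt a,\quad N>0,$$

and define

$$h_z(x)=z^{-1/2}e^{-ax^2/2},\qquad 
\eta_z(x)=\frac{\Phi(|x|/\sqrt z)-\Phi(|x|)}{\phi(x)}=|x|\int_0^a\frac{e^{-tx^2/2}}{2\sqrt{1+t}}\,dt.\tag{2.1}$$

The function $h_z$ is the density of $N(0,z)$ with respect to $N(0,1)$. Likewise, $yh_z^2$ is the density of $N(0,(1+2a)^{-1})$ with respect to $N(0,1)$. In particular $Eh_z(\xi)=1$ and $Eh_z(\xi)^2=1/y$.

**Preliminary lemmas.** All the numerical work is in the next two lemmas. It consists of evaluating the elementary expressions displayed there.

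LEMMA 2.1. *For $0<z<1$ the following hold.*

1. $\sup_x\eta_z(x)^2\le\frac74N^2$.
2. $E[\eta_z(\xi)^2h_z(\xi)^2]\le N^2/(2y)$.
3. $E\,\eta_z(\sqrt\tau\,\xi)^2\le N^2$ *for* $0\le\tau\le1$.

PROOF. The Cauchy–Schwarz inequality in (2.1) gives

$$\eta_z(x)^2\le\tfrac14\log(1+a)\,(1-e^{-ax^2}).\tag{2.2}$$

The function $a^{-1/2}\log(1+a)$ increases up to the positive root $a_0$ of $\log(1+a)=2a/(1+a)$ and then decreases. Since $3.92<a_0<4$, its maximum $2\sqrt{a_0}/(1+a_0)$ is less than $0.805=7\times0.115$. This proves 1.

By (2.2),

$$yE[\eta_z^2h_z^2]\le\frac14\log(1+a)\Big(1-\sqrt{\frac{1+2a}{1+4a}}\Big).$$

For $a\le12$ the last factor is at most $2/7$, so the right side is at most $N^2/2$. For $a\ge12$ the right side is at most $\frac14(0.741)(0.293)\sqrt a<N^2/2$. This proves 2.

For 3 we may take $\tau>0$. From (2.1),

$$\Psi(\tau,a):=E\,\eta_z(\sqrt\tau\xi)^2=\int_0^a\!\!\int_0^a\frac{\tau\,(1+\tau s+\tau t)^{-3/2}}{4\sqrt{(1+s)(1+t)}}\,ds\,dt .$$

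In the variables $\log\tau,\log a,\log s,\log t$, the integrand with its Jacobian is log-concave and the region of integration is convex. By Prékopa's theorem [13], marginals of log-concave functions are log-concave. Hence $\log(\Psi/\sqrt a)$ is a concave function of $(\log\tau,\log a)$. We bound it by two tangent planes.

At $\tau=1$, the change of variables $s\mapsto s/(1+s)$, $t\mapsto t/(1+t)$ gives

$$\Psi(1,a)=\frac14\int_0^{1-z}\!\!\int_0^{1-z}(1-st)^{-3/2}ds\,dt=\log\frac2{1+y},\qquad a\,\partial_a\Psi(1,a)=\frac{z(1-y)}y .$$

For $x>0$ we have $\eta_z'=x\eta_z+h_z-1$. Together with $E\xi^2\eta_z^2=\Psi+2\partial_\tau\Psi$, this yields

$$\partial_\tau\Psi(1,a)=E[\,|\xi|\eta_z(1-h_z)]-\Psi(1,a)=\frac{1-z}2-\frac{1-y}{ay}-\log\frac2{1+y}.$$

For $\tau<1/2$ put $\mu=\tau^{-1}-2$. Then

$$\Psi=\sqrt{2\pi/\tau}\int\big(\Phi(x/\sqrt z)-\Phi(x)\big)^2e^{-\mu x^2/2}dx .$$

The formula for a bivariate normal orthant probability gives

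$$\Psi=\tau^{-1/2}\big[2U(z,1)-U(z,z)-U(1,1)\big],$$

where

$$U(s,t)=\frac{\arctan\sqrt{\mu(s+t+\mu st)}}{\sqrt\mu}=\sqrt{s+t}+\mu\Big(\frac{st}{2\sqrt{s+t}}-\frac{(s+t)^{3/2}}3\Big)+O(\mu^2).$$

Since $\Psi$ is smooth, this determines $\Psi$ and its first derivatives at $\tau=1/2$.

Let $\kappa$ and $\nu$ be the derivatives of $\log(\Psi/\sqrt a)$ with respect to $\log\tau$ and $\log a$. The formulas above give the following values.

| $(\tau,a)$ | $\Psi/\sqrt a$ | $\kappa$ | $\nu$ |
|---|---|---|---|
| $(1,6)$ | $0.11336\ldots$ | $\kappa_1=-0.02166\ldots$ | $\nu_1=-0.01565\ldots$ |
| $(1/2,7)$ | $0.11070\ldots$ | $\kappa_2=0.10207\ldots$ | $\nu_2=0.05831\ldots$ |

Therefore

$$\Psi/\sqrt a\le0.1134\,\tau^{\kappa_1}(a/6)^{\nu_1},\qquad \Psi/\sqrt a\le0.1189\,\tau^{\kappa_2}(a/7)^{\nu_2}.$$

Take the geometric mean with weights $1-\omega$ and $\omega$, where $\omega=-\nu_1/(\nu_2-\nu_1)\in(0.21,0.22)$. The powers of $a$ cancel and leave the factor $(6/7)^{\omega\nu_2}<1$. The exponent of $\tau$ is positive. So for $\tau\le1$,

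$$\Psi/\sqrt a\le0.78(0.1134)+0.22(0.1189)<0.115.\qquad\square$$

We now define

$$d(y)=\frac14+\frac{20}{117}\Big(\frac12-y\Big)_+,\qquad q(y)=\min\Big(1,\frac{3y}2\Big),$$

$$\beta(y)=1+q(y)^2\,\frac{1-y}y+\frac{73}{64}+\frac{48}7\,(1-q(y))^2\,y .$$

LEMMA 2.2. *For $0<z<1$ the following hold.*

1. $7zN^2\le\frac47y$.
2. $\beta(y)\le11.7\,d(y)$.
3. *There is $r\in[0,1]$ such that* $\ 1+r^2\frac{1-y}y+11.7(1-r)^2zN^2\le\frac\pi2-d(y)$.
4. *For each $k\ge3$ there is $r\in[0,1]$ such that* $\ 1+r^2\frac{1-y}y+(1-r)^2\frac{(k+1)(k+6)}7y\le\frac{k+5}4$.

PROOF. Put $u=1-z=\sqrt{1-y^2}$. Since $2u/(1+u)\le\sqrt u$,

$$zN^2=\frac{0.115}{\sqrt2}\,y\sqrt{\frac{2u}{1+u}}\le0.08132\,y\Big(1-\frac{y^2}8\Big).\tag{2.3}$$

This gives 1.

For $y\le2/3$ we have

$$\beta(y)=\frac{137}{64}+\frac{255y-639y^2+432y^3}{28}.$$

On $[0,1/2]$ the function $\beta(y)+2y$ is largest at the root $0.4370\ldots$ of $311-1278y+1296y^2$, where it equals $3.9238\ldots<3.925$. On $[1/2,2/3]$ the cubic $\beta$ decreases, and on $[2/3,1]$ we have $\beta=1/y+73/64$, which also decreases. Hence $\beta(y)\le2.925+2(\frac12-y)_+=11.7\,d(y)$. This is 2.

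For 3 and 4 we use

$$\min_{0\le r\le1}\{r^2s+(1-r)^2t\}=(s^{-1}+t^{-1})^{-1}\qquad(s,t>0).$$

Bounding the concave function in (2.3) by its tangent at $y=0.45$, we get $11.7zN^2\le t:=0.88y+0.0217$. Also $\frac\pi2-1-d(y)\ge L$, where $L=0.2353+0.1709y$ for $y\le1/2$ and $L=0.3207$ for $y>1/2$. So 3 follows if

$$P:=L(1-y+yt)-(1-y)t\ge0 .$$

For $y\le1/2$, the inequality $y^3\ge0.9y^2-0.2025y$ gives

$$P\ge0.2136-0.9176y+0.9198y^2+0.15y^3\ge0.2136-0.948y+1.0548y^2 .$$

For $y>1/2$ we have $P\ge0.299-1.173y+1.162y^2$. Both quadratics have negative discriminant, and 3 follows.

Finally let $c=7/((k+1)(k+6))$ and $x=1/(k+6)\le1/9$. Then

$$\frac y{1-y}+\frac cy\ge c+2\sqrt c,\qquad \frac{k+1}4(c+2\sqrt c)=\frac{7x}4+\sqrt{\frac74(1-5x)} .$$

The last function is concave and exceeds $1$ at $x=0$ and at $x=1/9$. This proves 4. $\square$

**The prior distribution.** Fix a positive definite $p\times p$ matrix $\Gamma$. The next lemma chooses the amount of smoothing in each coordinate. We write $y_i,N_i$ for the values of $y,N$ at $z=z_i$, and $q_i=q(y_i)$.

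LEMMA 2.3. *There is $D=\operatorname{diag}(d_1,\dots,d_p)$ such that, with*

$$S=\Big(\frac\pi2\Gamma^{-1}+D\Big)^{-1},\qquad z_i=\frac{(SDS)_{ii}}{S_{ii}},$$

*we have $0<z_i<1$, $\ d_i=d(y_i)$ and $S_{ii}\le\frac2\pi(1-z_i)\Gamma_{ii}$ for all $i$.*

PROOF. For $(d_i)\in[\frac14,\frac12]^p$ we have $0\prec D\prec S^{-1}$, so $0<z_i<1$. The map $(d_i)\mapsto(d(y_i))$ sends this cube continuously into itself. By Brouwer's theorem it has a fixed point.

Let $M=S^{-1}-D=\frac\pi2\Gamma^{-1}$. By the Cauchy–Schwarz inequality,

$$S_{ii}^2\le(M^{-1})_{ii}(SMS)_{ii}=\frac2\pi\Gamma_{ii}\,S_{ii}(1-z_i).\qquad\square$$

Write $S_{ij}=s_is_j\,v_i'v_j$, where $s_i=\sqrt{S_{ii}}$ and the $v_i$ are unit vectors in $\mathbb R^p$. Let $g$ be $N_p(0,I)$ and $G_i=v_i'g$. Our prior is the distribution of $\theta(g)$, where

$$\theta_i(g)=s_i\int_0^{G_i}h_{z_i}(x)\,dx.\tag{2.4}$$

By Lemma 2.3,

$$\theta_i(g)^2\le\frac{\pi S_{ii}}{2(1-z_i)}\le\Gamma_{ii}.\tag{2.5}$$

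We abbreviate

$$h_i=h_{z_i}(G_i),\qquad w_i=\eta_{z_i}(G_i)/N_i,\qquad c_{ij}=S_{ij}/s_i,\qquad A_jg=g-(1-\sqrt{z_j})G_jv_j .$$

Here $h_i$ and $w_i$ are nonnegative functions of $g$, with $w_i^2\le7/4$ by Lemma 2.1, and $A_j$ is a linear contraction. The definition of $z_i$ and the bound $d_j\ge1/4$ give

$$\sum_jd_jc_{ij}^2=z_i,\qquad\sum_jc_{ij}^2\le4z_i.\tag{2.6}$$

LEMMA 2.4. *For $0\le r\le1$ let $\alpha_{ij}(r)=r\,w_ih_j+(1-r)\,w_i\circ A_j$. Then for all $i,j$,*

$$E\,\alpha_{ij}(r)^2\le1+r^2\,\frac{1-y_j}{y_j},\qquad E[\alpha_{ij}(q_j)\,\alpha_{ji}(q_i)]\le\frac{73}{64}.$$

PROOF. Each of $1$, $h_j$ and $y_jh_j^2$ is the density, with respect to $N_p(0,I)$, of a centered normal law with covariance at most $I$. By property 3 in Lemma 2.1, every $w_i$ and every $w_i\circ A_l$ has second moment at most $1$ under such a law. Expanding the square and applying the Cauchy–Schwarz inequality under the density $h_j$, we get

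$$E\,\alpha_{ij}(r)^2\le r^2/y_j+2r(1-r)+(1-r)^2 .$$

This is the first assertion.

In the second product, the three expectations which contain at most one factor $h$ are at most $1$ for the same reason. Put $x=\sqrt{y_iy_j}$. Property 2 in Lemma 2.1 gives $E[w_ih_iw_jh_j]\le1/(2x)$. Since $q_iq_j\le\frac94x^2$, the whole expectation is at most

$$1+q_iq_j\Big(\frac1{2x}-1\Big)\le1+\frac94\,x\Big(\frac12-x\Big)_+\le1+\frac9{64}.\qquad\square$$

**An information inequality.** Let $f$ be a bounded real estimator and $F(\theta)=E_\theta f(X)$. All derivatives of $F$ are bounded. Parseval's identity for Hermite polynomials states that

$$\operatorname{Var}_\theta f=\sum_{k\ge1}\frac{|\nabla^kF(\theta)|^2}{k!},\tag{2.7}$$

where $|\nabla^kF|^2$ is the sum of $(\partial_{i_1\dots i_k}F)^2$ over all ordered $k$-tuples. From now on $\partial_l$ means $\partial/\partial\theta_l$, and functions of $\theta$ inside an expectation are evaluated at $\theta(g)$.

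For a partial derivative $H$ of $F$ of order $k$, put

$$\|H\|_k^2=\sum_{n\ge0}\frac{k!}{(k+n)!}\,E|\nabla^nH|^2 .$$

This is finite by (2.7), and

$$\|H\|_k^2=EH^2+\frac1{k+1}\sum_l\|\partial_lH\|_{k+1}^2.\tag{2.8}$$

When $z_j$ is small, $h_j$ is a narrow peak. The next lemma replaces a fraction of this peak by terms involving one more derivative.

LEMMA 2.5. *Let $H$ be a partial derivative of $F$, let $w\ge0$ be a bounded measurable function of $g$, and let $0\le r\le1$. Then*

$$E[wh_j|H|]\le E\big[\big(rwh_j+(1-r)\,w\circ A_j\big)|H|\big]+(1-r)\|w\|_\infty N_j\sum_l|c_{jl}|\,E[w_jh_l|\partial_lH|].$$

PROOF. It suffices to treat $r=0$. Let $K(g)=H(\theta(g))$. By (2.4), its derivative in the direction $v_j$ is

$$\dot K=\sum_lc_{jl}\,h_l\,\partial_lH .$$

For $\sqrt{z_j}\le t\le1$ let $g_t=g-(1-t)G_jv_j$. Then $v_j'g_t=tG_j$, and the law of $g_t$ has density $\phi(G_j/t)/(t\phi(G_j))$ with respect to that of $g$. In particular,

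$$E[wh_j|K|]=E[w(A_jg)|K(A_jg)|].$$

Moreover,

$$|K(A_jg)|\le|K(g)|+\int_{\sqrt{z_j}}^1|G_j|\,|\dot K(g_t)|\,dt .$$

The expectation of the last integral equals

$$E\Big[|\dot K(g)|\int_{\sqrt{z_j}}^1\frac{|G_j|\,\phi(G_j/t)}{t^2\,\phi(G_j)}\,dt\Big]=E\big[\eta_{z_j}(G_j)|\dot K|\big]=N_jE\big[w_j|\dot K|\big].$$

Multiplying the preceding inequality by $w(A_jg)$ and taking expectations proves the lemma. $\square$

LEMMA 2.6. *Let $k\ge3$ and let $H$ be a partial derivative of $F$ of order $k$. Then for all $i,j$,*

$$\big(E[w_ih_j|H|]\big)^2\le\frac{k+5}4\,\|H\|_k^2 .$$

PROOF. Lemma 2.4 with $r=1$ bounds the left side by $EH^2/y_j$. The assertion therefore holds whenever $(k+5)/4\ge\max_j1/y_j$, and we proceed by downward induction on $k$.

Assume it holds for $k+1$. Lemma 2.5 with $w=w_i$ gives

$$E[w_ih_j|H|]\le\big(E\alpha_{ij}(r)^2\big)^{1/2}(EH^2)^{1/2}+(1-r)N_j\sqrt{\frac74\cdot\frac{k+6}4}\ \sum_l|c_{jl}|\,\|\partial_lH\|_{k+1}.$$

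By (2.6) and property 1 in Lemma 2.2,

$$\frac74N_j^2\sum_lc_{jl}^2\le7z_jN_j^2\le\frac47y_j.\tag{2.9}$$

Now the Cauchy–Schwarz inequality, (2.8) and Lemma 2.4 yield

$$\big(E[w_ih_j|H|]\big)^2\le\Big[1+r^2\frac{1-y_j}{y_j}+(1-r)^2\frac{(k+1)(k+6)}7\,y_j\Big]\|H\|_k^2 .$$

Property 4 in Lemma 2.2 completes the induction. $\square$

LEMMA 2.7. *Let $W_i=E[h_i\,\partial_iF]$ and $b_i=\frac\pi2-d_i$. Then*

$$E\operatorname{Var}_\theta f\ \ge\ \sum_i\frac{W_i^2}{b_i}.$$

PROOF. By (2.7), $E\operatorname{Var}_\theta f=V_1+V_2+V_3$, where

$$V_1=E|\nabla F|^2,\qquad V_2=\frac12E|\nabla^2F|^2,\qquad V_3=\frac16\sum_{i,j,l}\|\partial_{ijl}F\|_3^2 .$$

Let $u_i=|W_i|/b_i$. Choose $r_i$ by property 3 in Lemma 2.2 at $z=z_i$, and put $t_{ij}=u_i(1-r_i)N_i|c_{ij}|$.

Step 1: We apply Lemma 2.5 with $w=1$ and $r=r_i$. Since $E(r_ih_i+1-r_i)^2=1+r_i^2(1-y_i)/y_i$, we obtain

$$\sum_iu_i|W_i|\le\sqrt{C_1V_1}+\sum_{i,j}t_{ij}E[w_ih_j|\partial_{ij}F|],\qquad C_1=\sum_iu_i^2\Big(1+r_i^2\frac{1-y_i}{y_i}\Big).$$

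We apply Lemma 2.5 again, with $w=w_i$ and $r=q_j$, and write $\alpha_{ij}=\alpha_{ij}(q_j)$. The double sum is then at most $T_2+T_3$, where

$$T_2=\sum_{i,j}t_{ij}E[\alpha_{ij}|\partial_{ij}F|],\qquad T_3=\sqrt{\frac74}\sum_{i,j,l}t_{ij}(1-q_j)N_j|c_{jl}|\,E[w_jh_l|\partial_{ijl}F|].$$

Step 2: Since $\partial_{ij}F=\partial_{ji}F$, we may replace $t_{ij}\alpha_{ij}$ in $T_2$ by $\frac12(t_{ij}\alpha_{ij}+t_{ji}\alpha_{ji})$. Hence

$$T_2^2\le V_2\sum_{i,j}\big(t_{ij}^2E\alpha_{ij}^2+t_{ij}t_{ji}E[\alpha_{ij}\alpha_{ji}]\big).$$

Lemma 2.4 and the inequality $\sum t_{ij}t_{ji}\le\sum t_{ij}^2$ give $T_2\le\sqrt{C_2V_2}$, with

$$C_2=\sum_{i,j}t_{ij}^2\Big(1+q_j^2\frac{1-y_j}{y_j}+\frac{73}{64}\Big).$$

Step 3: By Lemma 2.6, $E[w_jh_l|\partial_{ijl}F|]\le\sqrt2\,\|\partial_{ijl}F\|_3$. The Cauchy–Schwarz inequality and (2.9) give $T_3\le\sqrt{C_3V_3}$, with

$$C_3=6\cdot2\cdot\frac47\sum_{i,j}t_{ij}^2(1-q_j)^2y_j .$$

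Step 4: By property 2 in Lemma 2.2 and the identity in (2.6),

$$C_2+C_3=\sum_{i,j}t_{ij}^2\beta(y_j)\le11.7\sum_{i,j}t_{ij}^2d_j=11.7\sum_iu_i^2(1-r_i)^2z_iN_i^2 .$$

The choice of $r_i$ now gives $C_1+C_2+C_3\le\sum_ib_iu_i^2$. Thus

$$\Big(\sum_iu_i|W_i|\Big)^2\le\Big(\sum_ib_iu_i^2\Big)(V_1+V_2+V_3).$$

Both sums equal $\sum_iW_i^2/b_i$, and the lemma follows. $\square$

Under the prior $N_p(0,\Gamma)$ the posterior covariance is $\Gamma(I+\Gamma)^{-1}$. The next theorem shows that the bounded prior retains the fraction $2/\pi$ of it, on average, in every direction.

THEOREM 2.8. *Let $\Gamma$ be positive definite. The prior (2.4) is supported on the rectangle $\{\theta:\theta_i^2\le\Gamma_{ii}\text{ for all }i\}$, and under this prior*

$$E\operatorname{Cov}(\theta\mid X)\ \succeq\ \frac2\pi\,\Gamma(I+\Gamma)^{-1}.$$

PROOF. The support is given by (2.5). Fix $\ell\in\mathbb R^p$ and let $f(X)=E(\ell'\theta\mid X)$, which is bounded. Gaussian integration by parts gives

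$$E\big[g\,(F-\ell'\theta)\big]=\sum_is_i(W_i-\ell_i)\,v_i .$$

The coordinates of $g$ are orthonormal, so Bessel's inequality yields

$$E(F-\ell'\theta)^2\ge(W-\ell)'S(W-\ell).$$

Let $B=\operatorname{diag}(b_i)=\frac\pi2I-D$. Adding the bound of Lemma 2.7 and minimizing over $W$, we get

$$E(f-\ell'\theta)^2\ge(W-\ell)'S(W-\ell)+W'B^{-1}W\ge\ell'(S^{-1}+B)^{-1}\ell .$$

Finally $S^{-1}+B=\frac\pi2(\Gamma^{-1}+I)$. $\square$

**Cubes and quadratically convex parameter spaces.** Let $T\subset[0,\infty)^p$ be compact and convex with nonempty interior. Suppose that $t\in T$ and $0\le s\le t$ coordinatewise imply $s\in T$. We take

$$\Omega=\{\theta:(\theta_1^2,\dots,\theta_p^2)\in T\}.\tag{2.10}$$

These are the orthosymmetric quadratically convex bodies. They include centered rectangles, $\ell_q$ balls with $2\le q\le\infty$, and finite intersections of centered ellipsoids with axes along the coordinates. Put

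$$J(\Gamma)=\operatorname{tr}Q\Gamma(I+\Gamma)^{-1},\qquad\rho_S=\max\{J(\Gamma):\Gamma\succeq0,\ (\Gamma_{11},\dots,\Gamma_{pp})\in T\},$$

and let $\Gamma_*$ attain the maximum.

THEOREM 2.9. *For every $\Omega$ of the form (2.10) and every $Q\succeq0$, the linear estimator $\delta_*(X)=\Gamma_*(I+\Gamma_*)^{-1}X$ satisfies*

$$\sup_{\theta\in\Omega}R(\delta_*,\theta)\ \le\ \rho_S\ \le\ \frac\pi2\,\rho_N .$$

PROOF. The first inequality is the usual semidefinite bound (compare [10]). The gradient of $J$ at $\Gamma_*$ is $\Lambda=(I+\Gamma_*)^{-1}Q(I+\Gamma_*)^{-1}$. The feasible set is convex and contains $\theta\theta'$ for every $\theta\in\Omega$, so $\theta'\Lambda\theta\le\operatorname{tr}\Lambda\Gamma_*$. Hence

$$R(\delta_*,\theta)=\operatorname{tr}Q\Gamma_*^2(I+\Gamma_*)^{-2}+\theta'\Lambda\theta\le J(\Gamma_*).$$

If $\Gamma$ is feasible and positive definite, the rectangle of Theorem 2.8 lies in $\Omega$. The minimax risk is at least the Bayes risk of the prior (2.4), so

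$$\rho_N\ge\operatorname{tr}\big(Q\,E\operatorname{Cov}(\theta\mid X)\big)\ge\frac2\pi J(\Gamma).$$

Such matrices are dense in the feasible set, because $T$ contains a vector with positive coordinates. The second inequality follows by continuity. $\square$

Rescaling the coordinates preserves the class (2.10). The bound $\rho_L\le\frac\pi2\rho_N$ therefore also holds for independent observations with any known positive variances.

We next show that the constant cannot be lowered, which completes the proof of (1.1).

THEOREM 2.10. *For every $c<\pi/2$ there are $p$, $m$ and a positive definite $Q$ such that $\rho_L>c\,\rho_N$ on the cube $\Sigma_m$.*

PROOF. Let $p=2^n$ and index the coordinates by $\varepsilon\in\{-1,1\}^n$. Let $M$ be the $n\times p$ matrix with columns $\varepsilon/\sqrt p$, so that $MM'=I$. Take

$$Q=M'M,\qquad r=n^{1/4},\qquad m=r/\sqrt p .$$

Step 1: If $e_1,\dots,e_n$ are the coordinate vectors of $\mathbb R^n$, the points $\pm rM'e_k$ are vertices of $\Sigma_m$. The uniform prior on them has covariance $\Gamma=(r^2/n)Q$. A linear estimator has the same average risk under this prior as under $N_p(0,\Gamma)$. Hence

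$$\rho_L\ge J(\Gamma)=\frac{r^2}{1+r^2/n}.$$

Step 2: The support function of $M\Sigma_m$ is $u\mapsto rE|u'\varepsilon|$, with $\varepsilon$ uniform. The mean central limit theorem [4] bounds the Wasserstein distance between $u'\varepsilon$ and $N(0,|u|^2)$ by $C\sum|u_k|^3/|u|^2$, where $C$ is absolute. Therefore

$$E|u'\varepsilon|\le\sqrt{2/\pi}\,|u|+C\|u\|_\infty .$$

Comparing support functions, we see that $\mu=M\theta$, for $\theta\in\Sigma_m$, is within Euclidean distance $r\sqrt{2/\pi}$ of a point $\mu_0$ with $\|\mu_0\|_1\le Cr$.

Now $MX=\mu+Z$, where $Z$ is $N_n(0,I)$. Let $\hat\mu$ be the point of $\{x:\|x\|_1\le Cr\}$ nearest to $MX$. Then

$$|\hat\mu-\mu|^2\le|\mu_0-\mu|^2+2Z'(\hat\mu-\mu_0)\le\frac2\pi r^2+4Cr\|Z\|_\infty .$$

The left side is the loss of the estimator $M'\hat\mu$. Thus

$$\rho_N\le\frac2\pi r^2+4Cr\sqrt{2\log(2n)} .$$

The ratio of the two bounds tends to $\pi/2$ as $n\to\infty$. Fix $n$ for which it exceeds $c$, and replace $Q$ by $Q+\lambda I$. This does not decrease $\rho_L$, and it adds $O(\lambda)$ to the maximum risk of the bounded estimator $M'\hat\mu$. A small $\lambda>0$ gives the theorem. $\square$

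## 3. Application to infinite dimensional cubes and to computation

Since the constant in Theorem 2.9 does not depend on $p$, it passes to the limit. In the next theorem the quantity to be estimated lies in a Hilbert space $\mathcal H$, and the loss is the squared norm.

THEOREM 3.1. *The inequality $\rho_L\le\frac\pi2\rho_N$ holds in each of the following problems.*

1. *We observe independent $X_i\sim N(\theta_i,1)$, $i=1,2,\dots$, with $|\theta_i|\le m_i$ for given $m_i>0$. We estimate $\sum_i\theta_ix_i$, where $x_i\in\mathcal H$ are given and the series converges uniformly on the parameter space.*
2. *We observe $dY(t)=\theta(t)\,dt+\sigma\,dZ(t)$ on $[0,1]$, where $Z$ is a Brownian motion, $\sigma>0$ is known and $|\theta(t)|\le m$. We estimate $A\theta$, where $A:L_2[0,1]\to\mathcal H$ is a given compact operator.*

PROOF. In problem 1 write $A\theta=\sum\theta_ix_i$, and let $P_n$ keep the first $n$ coordinates. In problem 2 let $P_n$ average over the $2^n$ dyadic intervals. In both cases $P_n$ maps the parameter space into itself, and

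$$\epsilon_n=\sup_\theta\|A\theta-AP_n\theta\|\to0 .$$

In the subproblem $\theta=P_n\theta$, finitely many independent normal variables are sufficient, and their means range over a rectangle. Projecting an estimator onto the range of $AP_n$ does not increase its loss. So Theorem 2.9 applies, with $Q$ a Gram matrix. The minimax risk of the subproblem is at most $\rho_N$, and we obtain a linear estimator of $AP_n\theta$ with maximum risk at most $\frac\pi2\rho_N$.

In the full problem the distribution of this estimator depends only on $P_n\theta$. Hence

$$\sqrt{\rho_L}\le\sqrt{\frac\pi2\rho_N}+\epsilon_n,$$

and we let $n\to\infty$. $\square$

For $m_i=m$ and orthogonal $x_i$ with $\|x_i\|^2=\lambda_i$, the condition in problem 1 is $\sum\lambda_i<\infty$, as in [15].

Finally we consider the computation of $\rho_N$. Briët, Regev & Saket [3] proved that, for positive semidefinite $Q$, it is NP-hard to approximate

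$$\gamma(Q)=\max_{\varepsilon\in\{-1,1\}^p}\varepsilon'Q\varepsilon$$

within any fixed factor smaller than $\pi/2$. Together with Theorem 2.9, this identifies the threshold for the minimax risk.

THEOREM 3.2. *Consider $\rho_N$ on $\Sigma_m$ as a function of a rational $m>0$ and a rational matrix $Q\succeq0$. It can be approximated in polynomial time within any fixed factor greater than $\pi/2$. Approximating it within any fixed factor smaller than $\pi/2$ is NP-hard.*

PROOF. The number $\rho_S$ is the value of the semidefinite program

$$\max\ \operatorname{tr}Q(I-U)\quad\text{subject to}\quad\begin{pmatrix}U&I\\ I&I+\Gamma\end{pmatrix}\succeq0,\quad U\preceq2I,\quad\Gamma\succeq0,\quad\Gamma_{ii}\le m^2 .$$

The feasible set is bounded and has the interior point $U=\frac32I$, $\Gamma=\frac12m^2I$. Also $\rho_S\ge m^2(1+m^2)^{-1}\operatorname{tr}Q$. The ellipsoid method therefore computes $\rho_S$ to any fixed relative accuracy in polynomial time, and the first assertion follows from (1.2).

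For the second assertion, the estimator $0$ shows that $\rho_N\le m^2\gamma(Q)$. Let $\varepsilon$ attain $\gamma(Q)$, and put $s=pm^2$. The uniform prior on $\pm m\varepsilon$ has posterior mean $m\varepsilon\tanh(m\varepsilon'X)$. Hence

$$\rho_N\ge m^2\gamma(Q)\big(1-E\tanh^2(m\varepsilon'X)\big)\ge m^2\gamma(Q)(1-s-s^2).$$

Take $m=1/(kp)$ with $k$ a large fixed integer. An approximation of $\rho_N$ within a factor smaller than $\pi/2$ then gives an approximation of $\gamma(Q)$ within a factor smaller than $\pi/2$. $\square$
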